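# A stability transition at rank d/4 for low-rank tomography with many missing Weyl coefficients

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $0<\alpha<1/2$ be fixed, and omit an adjoint-closed set of nonidentity cyclic Weyl coefficients in a large dimension $d$. We find the exact exponent for how many can be omitted if all states of rank at most $\alpha d$ must remain recoverable with a Frobenius stability constant independent of $d$. For $\alpha<1/4$, suitable patterns omit $d^{2-\varepsilon}$ coefficients for any fixed $\varepsilon>0$, and no pattern can omit $d^{2-o(1)}$. For $1/4\le\alpha<1/2$ the corresponding numbers are $d^{1-\varepsilon}$ and $d^{1-o(1)}$. The constructions allow competing states of any rank, and the obstructions already hold for competitors of rank at most $\alpha d$. The jump at $1/4$ is caused by nearly anticommuting families of Weyl matrices. It does not affect identifiability, since an explicit pattern of $(d-2r)^2/4-O(d)$ erasures determines every state of rank at most $r<d/2$ among all states. The stable patterns are random, and their constants, which depend on $\alpha$ and $\varepsilon$, are not made explicit.

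## 1 Question, conventions and earlier work

Eriksson [1] computed the exact stability constant for one pattern of four missing Weyl coefficients in dimensions $d$ divisible by nine. On states of rank at most $\alpha d$ it stays bounded precisely when $\alpha<2/9$. We ask how far the numbers four and $2/9$ can be raised together.

Let $\omega=e^{2\pi i/d}$, $Xe_j=e_{j+1\bmod d}$ and $Ze_j=\omega^je_j$. To a *label* $w=(a,b)\in\mathbb Z_d^2$ attach $W_w=X^aZ^b$. Then

$$W_wW_{w'}=\omega^{[w,w']}W_{w'}W_w,\qquad [w,w']=ba'-ab'.$$

We use $\tau=d^{-1}\operatorname{Tr}$, the norms $\|H\|_p=\tau(|H|^p)^{1/p}$, and $\langle G,H\rangle=\tau(G^\dagger H)$. The $W_w$ form an orthonormal basis. Put $\widehat H(w)=\langle W_w,H\rangle$ and $H_F=\sum_{w\in F}\widehat H(w)W_w$. A *unit* matrix has $\|H\|_2=1$.

A *pattern* is a set of labels with $E=-E$ and $0\notin E$. Let $\mathcal K_E$ be the complex span of its Weyl matrices. The observed data are $Q_E\rho=\rho-\rho_E$. With suprema over distinct density matrices, define

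$$C(E,r)=\sup_{\operatorname{rank}\rho,\ \operatorname{rank}\sigma\le r}\frac{\|\rho-\sigma\|_2}{\|Q_E(\rho-\sigma)\|_2},\qquad B(E,r)=\sup_{\operatorname{rank}\rho\le r}\frac{\|\rho-\sigma\|_2}{\|Q_E(\rho-\sigma)\|_2}.$$

These are the Frobenius ratios of [1], and $C\le B$. Their finiteness is rank-$r$ completeness and strict-completeness respectively [2,3].

For freely chosen observables, Chen et al. [4] construct a strictly complete measurement whose kernel has dimension $(d-2r)(d-2r-1)$. Liu's stable recovery from $O(rd\log^6d)$ Pauli coefficients [5] gives no saving when $r$ is proportional to $d$.

The closest results concern scalar signals on $\mathbb Z_d$. The selection theorems of Bourgain and Talagrand [6,7] allow $d^{1-\varepsilon}$ missing frequencies when the support is a sufficiently small fraction of the group, depending on $\varepsilon$ [8,9]. On the circle, Nazarov's form of Zygmund's inequality [10] controls a function by its values on any set of given measure. It assumes boundedly many representations of each nonzero difference of frequencies, which permits only $O(\sqrt d)$ frequencies below $d$. We need nearly maximal size and the full range of ranks at once, and for matrices. Classical tools are credited where they enter.

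## 2 The erasure exponent and exact identifiability

**Theorem 1 (Erasure exponent).** *Fix $0<\alpha<1/2$, put $r=\lfloor\alpha d\rfloor$, and let*

$$\kappa=\begin{cases}2,&0<\alpha<1/4,\\ 1,&1/4\le\alpha<1/2.\end{cases}$$

*(a) For every $\varepsilon>0$ there is a finite $B_0(\alpha,\varepsilon)$ such that every sufficiently large dimension has a pattern with $|E|\ge d^{\kappa-\varepsilon}$ and $B(E,r)\le B_0$.*

*(b) For every finite $C_0$ there is $\varepsilon>0$ such that, for sufficiently large $d$, every pattern with $C(E,r)\le C_0$ has $|E|\le d^{\kappa-\varepsilon}$.*

*For ranks $r\ge\lfloor d/2\rfloor$, every nonempty pattern has $C(E,r)=\infty$.*

Thus at rank $2d/9$, where the pattern of [1] loses injectivity, one can stably omit $d^{2-\varepsilon}$ coefficients.

Part (a) rests on the next theorem. Write $N_c(H)$ for the fraction of singular values of $H$ that exceed $c$. The *box* consists of the integer pairs with $|a|,|b|\le d/\log d$.

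**Theorem 2 (Large Weyl spans with many large singular values).** *Let $\kappa\in\{1,2\}$ and $\varepsilon,\eta>0$. There is $c>0$ such that every sufficiently large dimension has a pattern $E$ in the box with $|E|\ge d^{\kappa-\varepsilon}$ and*

$$N_c(H)\ge 1/\kappa-\eta\qquad\text{for every unit }H\in\mathcal K_E.$$

*For $\kappa=2$ all its labels have $a$ odd. For $\kappa=1$ they have $a=0$ and $b$ odd.*

For $\kappa=1$ the matrices are diagonal. We therefore obtain $d^{1-\varepsilon}$ frequencies such that every signal with that spectrum keeps a fraction $\eta c^2$ of its energy on every set of at least $2\eta d$ points. In the language of [11], the associated harmonic frame is numerically erasure-robust at the rate $1-2\eta$.

**Proposition 3 (Identifiability alone).** *For $1\le r<d/2$, the pattern*

$$E=\{(a,b):a\text{ odd},\ 2|a|+2|b|<d-2r\}$$

*has $(d-2r)^2/4-O(d)$ labels and satisfies $B(E,r)<\infty$.*

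Sections 3–5 prove Theorem 2. Section 6 proves the obstructions, and Section 7 proves Theorem 1(a) and Proposition 3.

## 3 Asymptotic rank and exponential reweighting

A *sequence* of matrices is indexed by an infinite set of dimensions, and we suppress the index. For a sequence bounded in $\|\cdot\|_2$, define its asymptotic rank by

$$\operatorname{ark}H=\sup_{c>0}\ \limsup_{d\to\infty}N_c(H).$$

The singular value perturbation inequality gives

$$N_{c+c'}(H)\le N_c(G)+\|G-H\|_2^2/c'^2\qquad(c\ge0,\ c'>0).\tag{1}$$

Hence $\operatorname{ark}H\le x$ exactly when $H$ is within $o(1)$ of matrices of rank at most $(x+o(1))d$. This property passes to subsequences, and to limits in the seminorm $\limsup_d\|\cdot\|_2$.

Conjugations by Weyl matrices multiply the coefficients by arbitrary characters of $\mathbb Z_d^2$. Rounding $\xi\in\mathbb R^2$ to $d^{-1}\mathbb Z^2$ therefore gives a unitary $U$ such that, for $H$ with labels in the box,

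$$\Big\|\sum_we^{2\pi i\xi\cdot w}\widehat H(w)W_w-UHU^\dagger\Big\|_2\le\frac{2\pi}{\log d}\|H\|_2.\tag{2}$$

A Jensen-type argument extends this symmetry to real weights, at a small price in rank.

**Lemma 4 (Reweighting).** *Let $H$ be a bounded sequence with labels in the box and $\operatorname{ark}H\le x$. Fix $\delta>0$. Let $\ell$ be a real function on those labels, with $|\ell|\le\delta$, that agrees modulo $1$ with an affine function of $(a,b)$. It may depend on $d$. Then for every fixed real $y$,*

$$\operatorname{ark}\sum_we^{y\ell(w)}\widehat H(w)W_w\le x+4\delta.$$

*Proof.* Assume $\|H\|_2\le1$, $y\ne0$ and $x+4\delta<1$. Put $k=\lceil(x+4\delta)d\rceil$ and

$$F(z)=\sum_we^{2\pi iz\ell(w)}\widehat H(w)W_w,\qquad u(z)=\frac1d\sum_{i\le k}\log s_i(F(z)),$$

with singular values in decreasing order. The function $u=d^{-1}\log\|\wedge^kF\|_{\rm op}$ is subharmonic or identically $-\infty$. If $\theta d$ singular values have squares summing to at most $dM^2$, concavity bounds their contribution to $u$ by $\theta\log M+1$. In particular $u(z)\le2\pi\delta|z|+1$.

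Fix an integer $R>|y|$ and a small $\zeta>0$. By (2), $\operatorname{ark}F(j)\le x$ for each integer $j$. On a circle $|z-j|=\zeta$ with $|j|<R$, the matrix $F(z)$ is thus within $O_R(\zeta)+o(1)$ of rank $(x+o(1))d$. Apply the concavity bound separately to the first $(x+o(1))d$ singular values and to the other $(4\delta-o(1))d$. For large $d$ this gives $u\le4\delta\log\zeta+O_R(1)$ on these circles.

The Blaschke product

$$f(z)=\prod_{|j|<R}\frac{R(z-j)}{R^2-jz}$$

has modulus one on $|z|=R$, and $\log|f|\ge\log\zeta-O_R(1)$ on the small circles. For small $\zeta$ and large $d$, it follows that

$$u-\tfrac72\delta\log|f|\le2\pi\delta R+1$$

on the boundary of the perforated disc, and hence inside it. At the imaginary point $z_0=y/(2\pi i)$,

$$\log|f(z_0)|\le\sum_{|j|<R}\log\frac{|j|+|y|}{R}=-2R+o(R).$$

So $\limsup_du(z_0)\le(2\pi-7)\delta R+o(R)$. Letting $R\to\infty$ shows that $s_k(F(z_0))\to0$. □

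**Lemma 5 (Few labels).** *For every $m$ and $\eta>0$ there is $c_1>0$ such that, for large $d$, every unit $g$ with at most $m$ labels, all in the box, has $N_{c_1}(g)\ge1-\eta$.*

*Proof.* Otherwise some unit sequence $g$ with a bounded number of labels in the box has $x=\operatorname{ark}g<1$. Take that number minimal. It is at least two, since Weyl matrices are unitary. Along a subsequence the coefficients converge, and minimality makes all the limits nonzero.

Choose $\delta$ with $x+4\delta<1$, and an affine $\ell$ whose minimum and maximum on the labels are $-\delta$ and $0$. Pass to a subsequence on which its values converge. Apply Lemma 4 and let $y\to+\infty$. The terms with $\ell\to0$ then form a sequence of asymptotic rank at most $x+4\delta$. It has fewer labels and a nonzero limiting norm, contrary to minimality. □

## 4 Incompressible sets of labels

We organize the union bounds by the incompressibility method [12]. Let $\operatorname{cost}(x\mid z)$ be the prefix Kolmogorov complexity of $x$ given $z$ and $d$, divided by $\log_2d$. We need three facts: fewer than $2d^s$ objects have cost at most $s$, descriptions can be concatenated, and applying a fixed algorithm adds $o(1)$. A list of $k\ge1$ labels costs at most $(2+o(1))k$. The matrices we describe have algebraic entries, so they can be computed with and compared exactly.

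A set $F$ is *$\beta$-incompressible given $z$* if

$$\operatorname{cost}(A\mid z)\ge\beta|A|\qquad\text{for every }A\subseteq F.$$

When $z$ is not mentioned, it is empty. In this section $0<\beta<1$ is a fixed rational, $d$ is large, and

$$m=\lceil14/\beta\rceil,\qquad h=\lfloor d^{\beta/32}\rfloor.$$

Let $\mu_j(Y)$ be the $j$th largest of the numbers $|\widehat Y(w)|$, with $\mu_j=0$ for $j>d^2$.

**Lemma 6 (Matrices with short descriptions).** *Let $F$ be $\beta$-incompressible given $z$, and let $\operatorname{cost}(Y\mid z)\le\beta k/2$ for an integer $k\ge1$. Then*

$$\mu_j(Y_F)\le\mu_{jh^8}(Y)\qquad(j\ge k).$$

*Consequently $\|Y_{F\setminus T}\|_2\le h^{-4}\|Y\|_2$ for some $T\subseteq F$ with $|T|<k$.*

*Proof.* Order the labels by decreasing $|\widehat Y|$, breaking ties lexicographically. The first $jh^8$ labels have at most $(eh^8)^j$ subsets of size $j$. Each such subset costs at most $\beta k/2+j(\beta/4+o(1))<\beta j$ given $z$. Thus $F$ contains fewer than $j$ of these labels, which proves the first claim. The second follows from $\sum_j\mu_{jh^8}(Y)^2\le h^{-8}\|Y\|_2^2$. □

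The next estimate belongs to the family of selection theorems in [6,7]. A greedy proof of the scalar theorem appears in [13].

**Lemma 7 (Restriction estimate).** *If $E$ is $\beta$-incompressible, every matrix $Y$ satisfies*

$$\|Y_E\|_2^2\le32m\|Y\|_{4/3}^2+2mh^{-8}\|Y\|_2^2.$$

*Proof.* Put $J(G)=GG^\dagger G/\|G\|_4^2$ and $J(0)=0$. For $\varphi(s)=\|G+sV\|_4^4$, Hölder's inequality gives $\varphi''\le12\sqrt\varphi\,\|V\|_4^2$. Hence $(\sqrt\varphi)''\le6\|V\|_4^2$, which yields the standard smoothness bound

$$\|G+V\|_4^2\le\|G\|_4^2+2\operatorname{Re}\langle J(G),V\rangle+3\|V\|_4^2.\tag{3}$$

Normalize $\|Y\|_{4/3}=1$, so that $\Psi(G)=\|G\|_4^2-2\operatorname{Re}\langle Y,G\rangle\ge-1$. Start from $G_0=0$. Let $\Delta_t=\mu_1(Y-J(G_t))$, attained at the label $w$. Set $G_{t+1}=G_t+\lambda W_w$, where $\lambda$ is one third of that coefficient, rounded to $d^{-2}(\mathbb Z+i\mathbb Z)$.

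By (3), this step lowers $\Psi$ by at least $\Delta_t^2/3-3d^{-4}$. Hence $\sum_{t<d^2}\Delta_t^2\le4$, and $|\lambda|\le1$ in these steps. So $J(G_t)$ costs at most $7t+o(1)\le\beta(mt+1)/2$. Lemma 6 gives

$$\mu_{mt+1}(Y_E)\le\Delta_t+\mu_{(t+1)h^8}(J(G_t))\le2\Delta_t+\mu_{(t+1)h^8}(Y).$$

Insert this in $\|Y_E\|_2^2\le m\sum_{0\le t<d^2}\mu_{mt+1}(Y_E)^2$. □

**Lemma 8 (Bounded blocks).** *Let $F$ be $\beta$-incompressible given $z$. Let $\Pi$ be an orthogonal projection on the space of matrices, with $\operatorname{cost}(\Pi\mid z)\le1/2$. Then $F$ has a partition into blocks $I$ of size at most $m$ such that, uniformly over $v$ with labels in $F$,*

$$\|\Pi v\|_2^2=\sum_I\|\Pi v_I\|_2^2+o(1)\|v\|_2^2.$$

*Proof.* In the Weyl basis write $\Pi=\Pi'+M$, where $\Pi'$ keeps the entries of modulus greater than $1/h$. The rows of $\Pi$ have Euclidean norm at most one. So the graph of $\Pi'$ has degrees at most $h^2$, and absolute row sums give $\|\Pi'\|_{\rm op}\le h$. Thus $\|M\|_{\rm op}\le2h$.

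A connected set of $k$ labels is described by a walk of fewer than $2k$ steps, at cost at most $3+\beta k/4$. The components of the graph induced on $F$ therefore have size at most $4/\beta\le m$. Take them as the blocks. It remains to show that the compression of $M$ to $F$ has norm $o(1)$.

Write $\mathbf 1_A=\sum_{w\in A}W_w$, and take $A,A'\subseteq F$ with $|A|\le|A'|$. Assign the labels of $A$ independently and uniformly to $J=h^4$ parts $A_i$. Then $M\mathbf 1_{A_i}=J^{-1}M\mathbf 1_A+R_i$, where each coefficient of $R_i$ is a sum of independent centered variables. The entries of $M$ are at most $1/h$ and its rows have norm at most one, so

$$\mathbb E|\widehat R_i(w)|^4\le h^{-2}/J+3/J^2.$$

Fix a partition with $\sum_i\sum_{w\in A'}|\widehat R_i(w)|^4\le4h^{-2}|A'|$.

For nonempty $A_i$, the matrix $M\mathbf 1_{A_i}$ costs at most $3|A_i|$. Lemma 6 gives $T_i$, with $|T_i|\le m|A_i|$, such that its part on $F\setminus T_i$ has norm at most $2h^{-3}|A_i|^{1/2}$. We bound the three contributions to $\langle\mathbf 1_{A'},M\mathbf 1_A\rangle$:

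- The parts outside the $T_i$ give at most $2h^{-3}(J|A||A'|)^{1/2}$.
- The terms $J^{-1}M\mathbf 1_A$ on the $T_i$ give at most $J^{-1}(Jm|A|)^{1/2}\cdot2h|A|^{1/2}$.
- By Hölder's inequality, the $R_i$ on the $T_i$ give at most $(m|A|)^{3/4}(4h^{-2}|A'|)^{1/4}$.

The total is $O_m(h^{-1/2})(|A||A'|)^{1/2}$. Since $M$ is Hermitian, the same bound holds when $|A|>|A'|$.

Decomposition into level sets writes any unit vector as a combination of normalized indicators with total absolute weight $O(\sqrt{\log d})$. The compression therefore has norm $O_m(h^{-1/2}\log d)=o(1)$. □

## 5 Constructing the stable patterns

Say that $H$ is *$\theta$-concentrated* on $T$ if $\|H-H_T\|_2\le\theta\|H\|_2$. Suppose Theorem 2 fails for the pattern built below. We show that a sequence of nearly minimal asymptotic rank, once concentrated on $t$ labels, essentially vanishes outside $mt$ labels. Reweighting then concentrates it on so few labels that the two facts conflict.

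### 5.1 Random labels with small digits

It suffices to prove Theorem 2 with $4\eta$ in place of $\eta$, where $\eta<1/10$. Fix a positive rational $\beta\le\min(\varepsilon,1)/10$. Take $m$ as in Section 4 and $c_1$ from Lemma 5. Then choose, in order, $\gamma>0$, an integer $L$, and the reciprocal $\delta$ of a positive integer, so that

$$7\gamma\le\eta,\qquad38\sqrt m\,\gamma^{1/4}<\eta c_1^2,\qquad2^L>m^2,\qquad4\delta L\le\gamma.\tag{4}$$

For an integer $p\ge1$ put $q=1+p/\delta$, and let $n$ be maximal with $q^n\le d/\log d$. Consider the labels

$$a=\sum_{j<n}a_jq^j,\qquad b=\sum_{j<n}b_jq^j,\qquad|a_j|,|b_j|\le p,$$

with integer digits, subject to the last two sentences of Theorem 2. They lie in the box and their digits are unique. There are at least $(2p+1)^{\kappa n}/3$ of them. Fix $p$ so large that this exceeds $d^{\kappa-\beta}$ for large $d$.

Keep each pair $\{w,-w\}$ independently with probability $d^{-8\beta}$. A given set of $k$ labels survives with probability at most $d^{-4\beta k}$, and fewer than $2d^{3\beta k}$ sets cost less than $3\beta k$. With probability $1-o(1)$ the resulting pattern $E$ is therefore $3\beta$-incompressible and has at least $d^{\kappa-10\beta}$ labels. Fix such an $E$ for each large $d$.

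The *digit functions* are $\ell(w)=q^{-j-1}\sum_{i\le j}a_iq^i$ and their analogues for $b$. They satisfy

$$|\ell|\le\delta,\qquad\ell\equiv a/q^{j+1}\pmod1,\qquad|\ell-a_j/q|\le\delta/q.$$

So Lemma 4 applies to them. Also, labels with different $j$th digits have values of $\ell$ at least $1/(2q)$ apart.

**Lemma 9 (Concentration by reweighting).** *For each integer $l\ge1$ and $0<\theta<1$ there is a finite $\Lambda(l,\theta)$ with the following property for large $d$. Let $H\ne0$ have its labels in $A\subseteq E$. There are digit functions $\ell_1,\dots,\ell_l$ and reals $y_i$ with $\sum|y_i|\le\Lambda(l,\theta)$ such that multiplying $\widehat H$ by $\exp\sum y_i\ell_i$ gives a matrix $\theta$-concentrated on at most $\max(2^{-l}|A|,m)$ labels.*

*Proof.* First let $l=1$. Choose a rational $\zeta>0$, independent of $d$, such that a Hamming ball of radius $2\zeta n$ contains at most $d^\beta$ strings of $2n$ digits. Any $k$ labels in such a ball cost at most $2+k(\beta+o(1))$. Hence the ball contains at most $m$ labels of $E$.

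Give the labels probabilities $|\widehat H(w)|^2/\|H\|_2^2$. Suppose each digit takes some value with probability at least $1-\zeta\theta^2$. By Markov's inequality, $H$ is then $\theta$-concentrated on the ball about the string of those values, and we take $y_1=0$.

Otherwise some digit has no such value. A threshold next to its median splits $A$ into two parts, each of probability at least $\zeta\theta^2/2$. Use its digit function, and choose the sign of $y_1$ to favor the part with fewer labels. After reweighting, the other part has probability at most $2e^{-|y_1|/q}/(\zeta\theta^2)$. This is at most $\theta^2$ for a fixed large $|y_1|$.

For the induction step put $\Lambda=\Lambda(l,\theta/2)$. Apply the one-step case with precision $\theta e^{-2\Lambda}/2$, obtaining a matrix $H'$ and a set $T$. Apply the $l$-step case to $H'_T$ with precision $\theta/2$, and use the resulting multiplier on all of $H'$. It lies between $e^{-\Lambda}$ and $e^\Lambda$, so the labels outside $T$ add at most $\theta/2$ to the relative error. □

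### 5.2 Rigidity near the minimal rank

Let $x_*$ be the infimum of the asymptotic ranks of unit sequences in $\mathcal K_E$. There is $0<c\le1$ such that, for large $d$,

$$N_{2c}(H)\ge x_*-\gamma\qquad\text{for every unit }H\in\mathcal K_E.\tag{5}$$

Indeed, counterexamples with $c\to0$ and $d\to\infty$ would form a sequence of asymptotic rank below $x_*$. Theorem 2 follows from (5) if $x_*\ge1/\kappa-3\eta$. For the rest of this section assume instead that

$$x_*<1/\kappa-3\eta,\qquad\text{and put }\theta=\gamma^2c/8.\tag{6}$$

The next proof adapts Flanders's argument for matrix spaces of bounded rank [14], in which perturbations must vanish when compressed between the two kernels. That compression is the source of the fraction $1/2$.

**Lemma 10 (Rigidity).** *Assume (6). Let $H\in\mathcal K_E$ be a unit sequence with $\operatorname{ark}H\le x_*+2\gamma$ that is $\theta$-concentrated on $t=t(d)$ labels. Then $\|H-H_A\|_2\to0$ for some sets $A\subseteq E$ with $|A|\le mt$.*

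*Proof. Step 1: choosing $A$.* Round each coefficient in floating point, with error at most $|\widehat H(w)|/\log d+d^{-2}$. This takes $O(\log\log d)$ bits per coefficient, and the total error is $o(1)$ in $\|\cdot\|_2$. Let $z_A$ list the labels of $A$ with their rounded coefficients.

Among subsets of $E$ containing the $t$ given labels, let $A$ maximize $2\beta|A|-\operatorname{cost}(z_A)$. Those labels alone give a value of at least $-3t$, while $\operatorname{cost}(z_A)\ge3\beta|A|-o(1)$. Hence $|A|\le4t/\beta\le mt$.

Put $F=E\setminus A$. For nonempty $A'\subseteq F$, maximality gives

$$2\beta|A'|\le\operatorname{cost}(z_{A\cup A'})-\operatorname{cost}(z_A)\le\operatorname{cost}(A'\mid z_A)+o(1)|A'|.$$

Thus $F$ is $\beta$-incompressible given $z_A$.

Let $G$ be the rounded version of $H_A$, and let $v=H_F$. Suppose that $\|v\|_2\to\nu>0$ along a subsequence. Then $\nu\le\theta$. We derive a contradiction.

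*Step 2: a Schur complement.* By the rank hypothesis there is $v'$ with $\|v'-v\|_2\to0$ and $\operatorname{rank}(G+v')\le(x_*+2\gamma+o(1))d$. Obtain $V$ from $v'$ by deleting its singular values above $2\nu/\sqrt\gamma$. For large $d$,

$$\operatorname{rank}(v'-V)\le\gamma d,\qquad\|V\|_{\rm op}\le2\nu/\sqrt\gamma\le c/2.$$

Since $\|H-G\|_2\le2\theta$, (1) and (5) show that $G$ has at least $k=\max(0,\lceil(x_*-2\gamma)d\rceil)$ singular values above $c$. In singular bases write $G=G_1\oplus G_2$, where $G_1$ carries the largest $k$. Then $G_1+V_{11}$ has an inverse of norm at most $2/c$. The Schur complement of this block in $G+V$ is

$$R_0=G_2+V_{22}-\Theta,\qquad\Theta=V_{21}(G_1+V_{11})^{-1}V_{12},$$

with $\Theta=0$ if $k=0$. It satisfies

$$\operatorname{rank}R_0=\operatorname{rank}(G+V)-k\le6\gamma d,\qquad\|\Theta\|_{\rm op}\le\frac{8\nu^2}{\gamma c}\le\gamma\nu.$$

Regarding blocks as $d\times d$ matrices, we have $\|G_2-R_0\|_2\le2\nu$.

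Fix a rational $x'$ with $x_*+6\gamma<x'<x_*+7\gamma$. Let $S,S'$ be the projections that remove the first $\lfloor x'd\rfloor$ left and right singular directions of $G$. We take the singular bases from a fixed algorithm, so the triple $(G,S,S')$ has cost $o(1)$ given $z_A$. When $\kappa=1$, $G$ is diagonal and we take $S=S'$ diagonal.

The Eckart–Young theorem, applied to $G_2$, gives $\|SGS'\|_2\le2\nu$. Moreover

$$Sv'S'=R+S\Theta S'-SGS',\qquad R=S(R_0+v'-V)S'.\tag{7}$$

Here $\operatorname{rank}R\le7\gamma d$, and (7) gives $\|R\|_2\le4\nu$. Therefore $\|R\|_{4/3}\le4(7\gamma)^{1/4}\nu$.

*Step 3: two bounds on $SvS'$.* Pair (7) with $v$. Lemma 7 bounds the first term by $37\sqrt m\,\gamma^{1/4}\nu^2+o(1)$. The second is at most $\gamma\nu^2+o(1)$. The third is $o(1)$ by Lemma 6 with $k=1$, because $v$ has its labels in $F$. Hence

$$\|SvS'\|_2^2\le38\sqrt m\,\gamma^{1/4}\nu^2+o(1).\tag{8}$$

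On the other hand, let $g\in\mathcal K_E$ be a unit matrix with at most $m$ labels. By (6),

$$\operatorname{rank}(g-SgS')\le\kappa x'd\le(1-2\eta)d.$$

For $\kappa=1$ this uses that $g$ commutes with $S=S'$. Lemma 5 now gives $N_{c_1}(SgS')\ge\eta$, so $\|SgS'\|_2^2\ge\eta c_1^2$. Apply Lemma 8 to $\Pi(Y)=SYS'$ and sum over the blocks:

$$\|SvS'\|_2^2\ge\eta c_1^2\nu^2-o(1).$$

By (4), this contradicts (8). □

### 5.3 Completion of the proof

*Proof of Theorem 2.* Assume (6), and take a unit sequence $H\in\mathcal K_E$ with $\operatorname{ark}H\le x_*+\gamma$. Let $t\ge1$ be the least number of labels on which $H$ is $\theta$-concentrated. Lemma 10 gives $A$ with $|A|\le mt$ and $\|H-H_A\|_2\to0$.

Apply Lemma 9 to $H_A$ with $l=L$, and normalize the result to a unit sequence $H'$. Pass to a subsequence on which the $y_i$ converge. Using Lemma 4 $L$ times gives

$$\operatorname{ark}H'\le x_*+\gamma+4\delta L\le x_*+2\gamma.$$

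Also, $H'$ is $\theta$-concentrated on $t'\le\max(2^{-L}mt,m)$ labels. By Lemma 10 it is $o(1)$-concentrated on at most $mt'$ labels. The multiplier and its inverse are bounded, so the same is true of $H$. Minimality of $t$ gives

$$t\le\max(2^{-L}m^2t,\ m^2).$$

By (4) this forces $t\le m^2$, so $|A|\le m^3$. Lemma 5, with $m^3$ labels and arbitrarily small tolerance, then gives $\operatorname{ark}H_A=1$. But $x_*+\gamma<1$. Hence (6) is false. □

## 6 Unstable states and the boundary at d/4

Let $D\ne0$ be traceless and Hermitian, with at most $r$ eigenvalues of each sign. It is a multiple of a difference of states of rank at most $r$. Since $Q_E$ annihilates $\mathcal K_E$,

$$C(E,r)\ge\|D\|_2/\|D-H\|_2\qquad\text{for every }H\in\mathcal K_E.\tag{9}$$

Call a tuple of labels $(x_i)$ of bounded length *generic* if $\sum e_ix_i\ne0$ for all integers with $0<\max|e_i|\le\log d$. An equation $ex=y$ with $e\ne0$ has at most $e^2$ solutions. So all but $(\log d)^{O(1)}$ labels extend a generic tuple to a longer one.

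Suppose a generic tuple has $\omega^{[x_i,x_j]}\to s_{ij}\in\{\pm1\}$. We model $W_{x_i}$ by $z_i\Gamma_i$. Here the $z_i$ are independent uniform phases, and the $\Gamma_i$ are Hermitian unitaries with $\Gamma_i\Gamma_j=s_{ij}\Gamma_j\Gamma_i$. The normalized trace of each fixed word in the $W_{x_i}^{\pm1}$ converges to its expected value in the model. Indeed, both vanish unless every total exponent is zero, and in that case the commutation phases determine both. Consequently the spectral distribution of every fixed Hermitian polynomial converges to that of the model.

### 6.1 Patterns containing large cubes

The following is a matrix form of the parallelepiped obstruction for thin sets [15].

**Lemma 11.** *Fix $\theta>0$ and $0<\alpha<1/2$. Along a sequence of dimensions, let $A_0\subseteq E$ and $\Sigma\subseteq\mathbb Z_d^2$ satisfy $|A_0|\ge\sqrt d$ and $|\Sigma|\le d^{o(1)}|A_0|$. Suppose every $A\subseteq A_0$ has at least $\theta|A|^2$ ordered pairs with difference in $\Sigma$. Then $C(E,\lfloor\alpha d\rfloor)\to\infty$.*

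*Proof.* Fix $t$. We build sets $A_0\supseteq\dots\supseteq A_t$, of size at least $d^{-o(1)}|A_0|$, and a generic tuple $x_1,\dots,x_t$.

At most $(\log d)^{O(1)}|A_{i-1}|$ pairs in $A_{i-1}$ have a difference that would spoil genericity. So for some admissible $x_i\in\Sigma$, at least $\theta|A_{i-1}|^2/(2|\Sigma|)$ labels $w$ satisfy $w,w+x_i\in A_{i-1}$. Divide the circle into $\lceil\log d\rceil$ equal arcs. Let $A_i$ consist of those labels $w$ for which $\omega^{[x_i,w]}$ lies in the most popular arc. Each later $x_j$ is a difference of elements of $A_i$, so $\omega^{[x_i,x_j]}\to1$.

For $w\in A_t$ all the sums $w+\sum_{i\in I}x_i$ belong to $E$. Hence $Y=W_w\prod_i(I+W_{x_i})$ lies in $\mathcal K_E$. The commuting model gives

$$\|Y\|_1\to(4/\pi)^t,\qquad\|Y\|_2\to2^{t/2}.$$

Normalizing the larger of the real and imaginary parts of $Y$ gives, for large $d$, a Hermitian unit $H\in\mathcal K_E$ with $\|H\|_1\le\zeta:=2(2\sqrt2/\pi)^t$.

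Keep the eigenvalues of $H$ of modulus above $2\zeta/\alpha$. There are at most $\alpha d/2$ of them, and the squared error is at most $2\zeta^2/\alpha$. Cancel the remaining trace with a multiple of a projection of rank $\lfloor\alpha d/2\rfloor$. This changes the matrix by at most $2\zeta/\sqrt\alpha$. We obtain a traceless $D$ of rank at most $\alpha d$ with $\|D-H\|_2\le4\zeta/\sqrt\alpha$. Now use (9) and let $t\to\infty$. □

### 6.2 Patterns containing two anticommuting families

*Proof of Theorem 1(b).* If the claim fails, there is a sequence of patterns with $|E|\ge d^{\kappa-o(1)}$ and $C(E,r)\le C_0$. For $\kappa=2$ this contradicts Lemma 11 with $A_0=E$ and $\Sigma=\mathbb Z_d^2$.

Now let $\alpha\ge1/4$. Call a sequence of subsets of $E$ *large* if their sizes are at least $d^{1-o(1)}$. For large $A,A'$ and a fixed integer $j\ge1$, put

$$\varphi(u)=\frac1{|A'|}\sum_{v\in A'}\omega^{j[u,v]}.$$

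We claim that the average of $|\varphi|$ over $A$ tends to zero.

The argument uses Bourgain's observation that large spectra contain many differences; see [16, Section 4.6]. If the claim fails, then along a subsequence there are $\theta>0$, an integer $s$ and a large $A_0\subseteq A$ on which $\operatorname{Re}(i^s\varphi)\ge\theta$. For every nonempty $T\subseteq A_0$, Cauchy–Schwarz gives

$$\frac1{|T|^2}\sum_{u,u'\in T}\varphi(u-u')=\frac1{|A'|}\sum_{v\in A'}\Big|\frac1{|T|}\sum_{u\in T}\omega^{j[u,v]}\Big|^2\ge\theta^2.$$

So at least $\theta^2|T|^2/2$ pairs have their difference in $\Sigma=\{|\varphi|\ge\theta^2/2\}$. Parseval's identity gives $\sum_u|\varphi(u)|^2\le j^2d^2/|A'|$, whence $|\Sigma|\le d^{1+o(1)}$. Lemma 11 now contradicts $C\le C_0$, and the claim follows.

Apply the claim to $(A,A)$ and $(A,A')$, and sum over $j$ with weights $2^{-j}$. This yields $u\in A$, outside any prescribed set of polylogarithmic size, for which each of these character averages tends to zero. By Weyl's criterion, $\omega^{[u,v]}$ becomes equidistributed both for $v\in A$ and for $v\in A'$. Using arcs that shrink slowly enough, we can pass to large subsets of $A$ and $A'$ on which this phase tends to any two prescribed limits.

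Fix $k\ge2$ and start with $A=A'=E$. Choose $u_1,\dots,u_k$ successively from $A$, each time imposing the limit $-1$ on $A$ and $+1$ on $A'$. Then choose $u'_1,\dots,u'_k$ from $A'$, each time imposing $-1$ on $A'$. Keep the whole tuple generic. In the limit each family anticommutes internally, and the two families commute with each other. Put

$$H=\frac1{\sqrt{2k}}\sum_{i\le k}\big(W_{u_i}+W_{u_i}^\dagger+W_{u'_i}+W_{u'_i}^\dagger\big)\in\mathcal K_E.$$

With anticommuting $\Gamma_i$, its model is

$$\Big(\sum_i\xi_i\Gamma_i\Big)\otimes I+I\otimes\Big(\sum_i\xi'_i\Gamma_i\Big),\qquad\xi_i=\sqrt{2/k}\,\operatorname{Re}z_i,$$

where $\xi'$ is an independent copy of $\xi$. The eigenvalues are $\pm|\xi|\pm|\xi'|$, with equal weights. As $k\to\infty$, both Euclidean norms tend to one in $L^2$.

Letting $d\to\infty$ and then $k\to\infty$, the ordered eigenvalues of $H$ therefore approach, in mean square, the values $2,0,-2$ in proportions $1/4,1/2,1/4$. Let $P_\pm$ project onto the top and bottom $\lfloor d/4\rfloor\le r$ eigendirections, and put $D=2(P_+-P_-)$. Then $\|D\|_2\to\sqrt2$ and $\|D-H\|_2\to0$. By (9), this contradicts $C\le C_0$. □

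For the last assertion of Theorem 1, take $w\in E$ of order $s$. A scalar multiple $V$ of $W_w$ satisfies $V^s=I$ and $\tau(V^j)=0$ for $0<j<s$. Its eigenvalues are thus the $s$th roots of unity with equal multiplicities. Take $D=H=V$ if $s=2$, and $D=H=i(V-V^\dagger)$ otherwise. This nonzero matrix has a symmetric spectrum, so (9) gives $C(E,\lfloor d/2\rfloor)=\infty$.

## 7 Strict-completeness with and without stability

*Proof of Theorem 1(a).* Choose $\eta>0$ with $\alpha\le1/(2\kappa)-2\eta$, and take $E$ and $c$ from Theorem 2. Let $H\in\mathcal K_E$ be a Hermitian unit matrix, with eigenvalues $h_1\ge\dots\ge h_d$.

By the parity of the labels and (2), $H$ is unitarily equivalent to $-H$ up to a uniform error $o(1)$. Hence $d^{-1}\sum_i(h_i+h_{d+1-i})^2=o(1)$. At least $(1/\kappa-\eta)d$ eigenvalues exceed $c$ in modulus. For large $d$, at least $(\alpha+\eta)d$ eigenvalues therefore exceed $c/2$.

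We finish as in [1, Section 6]. If $\operatorname{rank}\rho\le r$, then $D=\rho-\sigma$ has at most $r$ positive eigenvalues. Comparing the ordered spectra of $D$ and $D_E$ gives

$$\|Q_ED\|_2^2=\|D-D_E\|_2^2\ge\frac{\eta c^2}{4}\|D_E\|_2^2.$$

Thus $B(E,r)^2\le1+4/(\eta c^2)$. □

As in [1, Corollary 4], least squares over all density matrices then recovers $\rho$ with error at most $2B_0$ times the norm of the data error.

*Proof of Proposition 3.* The size estimate is a lattice-point count. For the inertia we use a triangular submatrix, in the spirit of the diagonal filling of [4].

Let $H\in\mathcal K_E$ be nonzero and Hermitian, and let $a>0$ be the largest shift occurring in it. The terms with this shift sum to $X^af(Z)$. Here $f$ is a nonzero Laurent polynomial with exponents in $[-b,b]$, where $2a+2b<d-2r$.

Let $H'$ be the principal submatrix on the indices $0,\dots,d-a-1$. No shift wraps around inside it, so $H'_{ij}=0$ unless $i-j$ is odd and $|i-j|\le a$. Thus $H'$ anticommutes with $\operatorname{diag}((-1)^j)$ and has a symmetric spectrum.

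Its rows $a,\dots,d-a-1$ and columns $0,\dots,d-2a-1$ form a triangular matrix with diagonal entries $f(\omega^j)$. At most $2b$ of these vanish, so $\operatorname{rank}H'>2r$. By symmetry and interlacing, $H$ has more than $r$ positive eigenvalues.

Hence $Q_E$ has no zero on the compact set of Hermitian unit matrices with at most $r$ positive eigenvalues. This gives $B(E,r)<\infty$. □

## 8 Scope and remaining questions

The rank fraction $\alpha$ is fixed throughout, and errors are measured in coefficient space. No sampling cost is estimated. Theorem 1(a) concerns specially constructed patterns, whereas Theorem 1(b) covers all patterns. Nothing depends on the factorization of $d$, and no step relies on numerical computation.

The proof uses compactness in Lemma 5 and in (5), so it gives no explicit value of $B_0(\alpha,\varepsilon)$. By Theorem 1(b), the best value diverges as $\varepsilon\to0$, and its rate of growth is the main remaining question. We also leave open explicit stable patterns and the corresponding exponent for tensor products of Pauli matrices. Our construction does not transfer to that basis, where two terms can already produce rank $d/2$ and Lemma 5 fails.

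## References

[1] L. Eriksson, *A sharp stability transition for low-rank tomography with four missing Weyl coefficients*, working draft 2 (October 2026).

[2] C. Carmeli, T. Heinosaari, J. Schultz and A. Toigo, *Tasks and premises in quantum state determination*, arXiv:1308.5502.

[3] C. H. Baldwin, I. H. Deutsch and A. Kalev, *Strictly-complete measurements for bounded-rank quantum-state tomography*, Physical Review A **93**, 052105 (2016).

[4] J. Chen, H. Dawkins, Z. Ji, N. Johnston, D. Kribs, F. Shultz and B. Zeng, *Uniqueness of quantum states compatible with given measurement results*, arXiv:1212.3503.

[5] Y.-K. Liu, *Universal low-rank matrix recovery from Pauli measurements*, arXiv:1103.2816.

[6] J. Bourgain, *Bounded orthogonal systems and the Λ(p)-set problem*, Acta Mathematica **162**, 227–245 (1989).

[7] M. Talagrand, *Sections of smooth convex bodies via majorizing measures*, Acta Mathematica **175**, 273–300 (1995).

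[8] A. Iosevich and A. Mayeli, *Uncertainty principles, restriction, Bourgain's Λ_q theorem, and signal recovery*, Applied and Computational Harmonic Analysis **76**, 101734 (2025).

[9] A. Iosevich, B. Kashin, I. Limonova and A. Mayeli, *Subsystems of orthogonal systems and the recovery of sparse signals in the presence of random losses*, Russian Mathematical Surveys **79**, 1095–1097 (2024).

[10] F. L. Nazarov, *Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type*, St. Petersburg Mathematical Journal **5**, 663–717 (1994).

[11] M. Fickus and D. G. Mixon, *Numerically erasure-robust frames*, arXiv:1202.4525.

[12] M. Li and P. Vitányi, *An Introduction to Kolmogorov Complexity and Its Applications*, third edition, Springer (2008).

[13] W. Burstein, A. Iosevich and B. Krause, *Bourgain's Λ(p) selection theorem: a greedy proof with polynomial failure bounds*, arXiv:2609.12566.

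[14] H. Flanders, *On spaces of linear transformations with bounded rank*, Journal of the London Mathematical Society **37**, 10–16 (1962).

[15] J. J. F. Fournier and L. Pigno, *Analytic and arithmetic properties of thin sets*, Pacific Journal of Mathematics **105**, no. 1 (1983).

[16] T. Tao and V. Vu, *Additive Combinatorics*, Cambridge University Press (2006).
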